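# On the Limits of Converse Turnpike Theorems for Continuous-Time Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how strong a turnpike property of optimal solutions has to be in order to force strict dissipativity. Faulwasser, Korda, Jones and Bonvin state that an input-state turnpike implies a strict dissipation inequality along optimal solutions if either the turnpike is exact or the cost is locally positive definite. We show that both statements are false. Fuller's problem contradicts the first, and a controllable polynomial problem on the circle contradicts the second. With Lipschitz costs, counterexamples of the second kind exist for every unbounded turnpike modulus, and even with an exponential turnpike. We then prove a matching converse result. If the extended velocity sets are convex and the value function is continuous at the turnpike, then exactness for a single horizon implies strict dissipativity with respect to the steady state, along all admissible solutions. Within this class, a turnpike modulus forces that property if and only if it is bounded.

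*Key words:* dissipativity, turnpike properties, exact turnpikes, converse turnpike results, optimal control

---

An optimal control problem (OCP) has a turnpike if its optimal solutions spend at most a time $\nu(\varepsilon)$ outside the $\varepsilon$-neighborhood of a steady state, however long the horizon is. The standard explanation of this behavior is strict dissipativity, which yields a turnpike under reachability assumptions [1, 2, 3]. The converse is more delicate, because dissipativity also restricts solutions that are not optimal. In discrete time, Grüne and Müller [4] obtain an equivalence under controllability assumptions by requiring turnpike behavior of nearly optimal solutions as well. Linear-quadratic problems are treated in [5].

For nonlinear problems in continuous time, Faulwasser, Korda, Jones and Bonvin [1] use optimal solutions only. They call an OCP strictly dissipative if the strict dissipation inequality holds along its optimal solutions. They state that this follows from an exact input-state turnpike [1, Thm. 7(ii)], and also from any input-state turnpike at which the cost is locally positive definite [1, Thm. 8]. The survey [6, Sec. 3.1] lists these as the available continuous-time converse results; see also [7]. Both proofs apply Willems' available-storage criterion to optimal inputs only [1, Rem. 4], a step that reappears in [8, Sec. 2.2].

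The goal of this paper is to find the strongest converse results of this kind that are true. It makes three contributions.

First, we disprove both statements. The restricted criterion fails because a storage function can be summed along a chain of optimal solutions, whereas such a chain need not be optimal.

Second, we show that no rate of convergence repairs the second statement. It fails for every modulus $\nu$ that tends to infinity as $\varepsilon\to0$, however slowly. This is so even for controllable systems, for long horizons only, and with strictness in the state only.

Third, we show that this lower bound is sharp. Under a convexity and a continuity assumption, exactness gives strict dissipativity with respect to the state along *all admissible* solutions. If the cost is also locally positive definite, strictness extends to the input. Neither local controllability nor any hypothesis on nearly optimal solutions is needed.

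Several ingredients are borrowed. Finite-time arrival in Fuller's problem is classical [10], and the structure of exact turnpikes is studied in [11]. Calibrated curves, and the principle that closed chains of vanishing cost obstruct strict subsolutions, come from weak KAM theory [12]. Our polynomial example is a free-endpoint version of the pendulum with a critical cohomology class, whose Aubry set is known to contain a separatrix [13]; see [14] for related cycles of zero action. What we add to this mechanism is the uniform turnpike estimate, at any prescribed rate, and the failure of dissipativity along optimal solutions.

Section 1 fixes the setting. Sections 2 and 3 give the counterexamples for exact and non-exact turnpikes. Section 4 proves the converse results, and Section 5 shows by example that their convexity assumption cannot be dropped.

## 1 Preliminaries and Problem Statement

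### 1.1 Optimal Control Problem

Consider the system
$$\dot x=f(x,u),\qquad z=(x,u)\in\mathcal Z=\mathcal X\times\mathcal U, \tag{1}$$
where $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal U\subset\mathbb R^{n_u}$ are compact. The vector field $f$ and the cost $F$ are Lipschitz on $\mathcal Z$. A pair $z(\cdot)$ is *admissible* if $u$ is measurable, $x$ is absolutely continuous and (1) holds. Throughout, every $x_0\in\mathcal X$ is assumed to have an admissible pair on $[0,\infty)$.

Given $\bar z=(\bar x,\bar u)\in\mathcal Z$ with $f(\bar z)=0$, put $w=F-F(\bar z)$. The problem $\mathcal{OCP}_T(x_0)$ is to minimize $\int_0^Tw(z)\,dt$ over admissible pairs with $x(0)=x_0$. Its value is denoted by $V_T(x_0)$.

### 1.2 Turnpike Properties

Let $\mu$ be Lebesgue measure. For $\xi\in\{x,z\}$ and a given optimal pair, set
$$\Theta_{\xi,T}(\varepsilon)=\{t\in[0,T]:\|\xi(t)-\bar\xi\|>\varepsilon\}.$$
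A *modulus* is a nonincreasing function $\nu:(0,\infty)\to(0,\infty)$.

**Definition 1 (Turnpike [1]).** The OCP has a *turnpike at $\bar\xi$ with modulus $\nu$* if $\mu[\Theta_{\xi,T}(\varepsilon)]\le\nu(\varepsilon)$ for all $\varepsilon,T>0$, all $x_0\in\mathcal X$ and all optimal pairs. It is a *state* turnpike for $\xi=x$ and an *input-state* turnpike for $\xi=z$. It is *exact* if $\mu[\Theta_{\xi,T}(0)]$ is uniformly bounded.

By monotone convergence, a turnpike is exact if and only if it has a bounded modulus.

### 1.3 Dissipativity

Let $\mathcal K$ be the class of continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. For $S:\mathcal X\to[0,\infty)$ and $\alpha\in\mathcal K$, consider
$$S(x(T))-S(x(0))\le\int_0^T w(z)-\alpha(\|\xi-\bar\xi\|)\,dt. \tag{2}$$

**Definition 2 (Strict dissipativity [1]).** The *system* is strictly dissipative with respect to $\bar\xi$ if some $S$ and $\alpha$ satisfy (2) for all $T$ and all admissible pairs. The *OCP* is strictly dissipative with respect to $\bar\xi$ if some $S$ and $\alpha$ satisfy (2) for all $T$, all $x_0$ and all optimal pairs of $\mathcal{OCP}_T(x_0)$.

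The first property implies the second, and strictness with respect to $\bar z$ implies strictness with respect to $\bar x$. In [8], inequality (2) is also required on initial segments of optimal pairs, so our counterexamples apply to that version too.

Willems' criterion [9] reads as follows. If
$$\int_0^T\alpha(\|\xi-\bar\xi\|)-w(z)\,dt\le C \tag{3}$$
for all $T\ge 0$ and all *admissible* pairs, then the supremum of the left side over pairs starting at $x_0$ defines a bounded storage function $S(x_0)$ satisfying (2).

### 1.4 Problem Statement

The first two assumptions below are those of [1]. The third is the usual condition for the existence of optimal solutions. Each is imposed only where stated.

**Assumption 1 (Exponential reachability).** There are $c,\lambda>0$ such that every $x_0\in\mathcal X$ has an admissible pair with $\|z(t)-\bar z\|\le ce^{-\lambda t}$ for all $t\ge0$.

**Assumption 2 (Local positive definiteness).** There are $\rho>0$ and $\alpha_\rho\in\mathcal K$ such that $w(z)\ge\alpha_\rho(\|z-\bar z\|)$ for all $z\in\mathcal Z$ with $\|z-\bar z\|<\rho$.

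**Assumption 3 (Convexity).** For each $x\in\mathcal X$, the set $\{(f(x,u),w(x,u)+r):u\in\mathcal U,\ r\ge0\}$ is convex.

Under Assumption 3, the Filippov–Cesari compactness theorem holds [15]. Every sequence of admissible pairs $z_k$ on a compact interval has a subsequence whose states converge uniformly to the state of an admissible pair $z$ with $\int w(z)\le\liminf\int w(z_k)$. In particular, optimal pairs exist and $V_T$ is lower semicontinuous.

We show that:

- an exact input-state turnpike does not imply strict dissipativity of the OCP with respect to $\bar z$ (Thm. 1);
- Assumptions 1–3 and an input-state turnpike with any given unbounded modulus do not imply it even with respect to $\bar x$ (Thms. 2 and 3);
- exactness, Assumption 3 and continuity of the value function at $\bar x$ imply strict dissipativity of the system with respect to $\bar x$ (Thm. 4).

## 2 Exact Turnpikes without Strict Dissipativity

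**Theorem 1 (Exact turnpike $\not\Rightarrow$ strict dissipativity with respect to $\bar z$).** *Each of the following OCPs satisfies Assumptions 1 and 3 and has an exact input-state turnpike at $\bar z=0$. Neither is strictly dissipative with respect to $\bar z$.*

*(i) Fuller's problem:*
$$\dot x_1=x_2,\quad\dot x_2=u,\quad F=x_1^2,\quad\mathcal U=[-1,1],\quad\mathcal X=\{|x_1|+\tfrac12x_2^2\le1\}.$$

*(ii) The scalar problem*
$$\dot x=u,\quad F=x(1-u),\quad\mathcal U=[-1,1],\quad\mathcal X=[0,1].$$

*In (ii), even for one fixed horizon $T>3$, no $S$ and $\alpha$ satisfy (2) with $\xi=z$ along all optimal pairs.*

**Proof.** Assumption 3 holds because the data are affine in $u$.

*Part (i), reachability.* Put $r(x)=(|x_1|+x_2^2/2)^{1/2}$ and $r=r(x_0)$. The input $u=-\operatorname{sgn}x_1$ preserves $r(x)$ and reaches $(\pm r^2,0)$ within time $2\sqrt2\,r$. From there, apply $u=\mp1$ and then $u=\pm1$, each for time $r$. This reaches the origin without increasing $r(x)$. Hence Assumption 1 holds, and
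$$V_T(x_0)\le5\,r(x_0)^5\qquad\text{for all }T. \tag{4}$$

*Exactness.* The solutions on $[0,1]$ with $|u|\le1$ and $r(x(0))=1$, without state constraint, form a compact set in the uniform norm. None of them has $x_1\equiv0$. By scaling, there is thus $c\in(0,5)$ such that every solution with $|u|\le1$ satisfies
$$\int_t^{t+r(x(t))}x_1^2\,ds\ge c\,r(x(t))^5. \tag{5}$$

Along an optimal pair, let $W(t)=\int_t^Tx_1^2\,ds=V_{T-t}(x(t))$. Define $t_0=0$, $r_k=r(x(t_k))$ and $t_{k+1}=t_k+r_k$, and put $q=1-c/5$. As long as $t_k\le T-1$, (4) and (5) give
$$W(t_{k+1})\le qW(t_k),\qquad c\,r_k^5\le W(t_k)\le5q^k.$$
Let $N_0=\sum_{k\ge0}(5q^k/c)^{1/5}$. If $T\ge N_0+1$, induction gives $t_k\le N_0$ for all $k$, and so $W(N_0)=0$. Then $z=0$ almost everywhere on $[N_0,T]$. Thus $\mu[\Theta_{z,T}(0)]\le N_0+1$ for all $T$.

*Failure of (2).* Let $0<v\le1$, $x_0=(0,v)$ and $T=2v$. Every admissible pair satisfies $x_1(t)\ge vt-t^2/2\ge0$ on $[0,T]$. Hence $u\equiv-1$, which is admissible, is the unique optimal input. It leads to $(0,-v)$ at cost $4v^5/15$. By symmetry, the optimal pair starting at $(0,-v)$ leads back to $(0,v)$ at the same cost.

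Along both pairs we have $\|z\|\ge1$. Adding the two instances of (2) gives
$$0\le\tfrac{8}{15}v^5-4v\,\alpha(1),$$
which is false for small $v$.

*Part (ii).* Assumption 1 is clear. Let $T>3$, and let an admissible state attain its minimum $m$ for the first time at $t_m$. Write $F=m(1-u)+(x-m)(1-u)$. The second term is nonnegative, and it is also at least $-2(x-m)u$. Using the latter bound on $[0,t_m]$, we get
$$\int_0^TF\,dt\ge m(T-1)+(x_0-m)^2\ge x_0^2+m(T-3).$$
The value $x_0^2$ is attained exactly by the pairs that use $u=-1$ until $x=0$ and have $F=0$ afterwards. In the second phase, $u=1$ almost everywhere on $\{x>0\}$. So these pairs differ from $\bar z$ for a time at most $2$, and the turnpike is exact.

For $0<v\le1$, one optimal pair descends from $v$ to $0$, rests, and returns to $v$ with $u=1$ at time $T$. For this pair, (2) implies $0\le v^2-2v\,\alpha(1)$, which is false for small $v$. ∎

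**Remark 1 (The restricted criterion).** In Fuller's problem, (3) holds along all optimal pairs for every $\alpha\in\mathcal K$, because $w\ge0$ and the turnpike is exact. Hence the criterion of [1, Rem. 4] is false. The proofs of [1, Thms. 7(ii) and 8] do establish (3) along optimal pairs. This bound and Assumption 1 still imply a turnpike, by the proof of [1, Thm. 2]. It is the passage from this bound to a storage function that fails.

## 3 Non-Exact Turnpikes without Strict Dissipativity

The examples in this section violate strict dissipativity in the following strong sense.

**Statement 1 (No storage function for long horizons).** For every $\alpha\in\mathcal K$ there is $T_\alpha$ such that, for each fixed $T\ge T_\alpha$, no $S:\mathcal X\to[0,\infty)$ satisfies (2) with $\xi=x$ along all optimal pairs of horizon $T$.

Let $\mathcal X$ be the unit circle, $\bar x=(1,0)$, $\bar u=0$, and
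$$\dot x=u\,(-x_2,x_1),\qquad\mathcal U=[-M,M]. \tag{6}$$
With $x=(\cos\theta,\sin\theta)$, this is the controllable system $\dot\theta=u$. Remark 2 gives versions in which $\bar z$ is an interior point of $\mathcal Z$.

**Theorem 2 (Turnpike $\not\Rightarrow$ strict dissipativity).** *Consider (6) with $M=4$ and*
$$F(x,u)=u^2+\|x-\bar x\|^2\Big(1-\frac{4u}{\pi}\Big).$$
*Assumptions 1–3 hold, and the OCP has an input-state turnpike at $\bar z$ with modulus $C(1+\max\{0,\log(1/\varepsilon)\})$ for some $C$. Nevertheless, Statement 1 holds.*

**Theorem 3 (No unbounded modulus suffices).** *Let $\nu$ be any unbounded modulus. There is an OCP with dynamics (6), multiplied by a positive constant, and with a Lipschitz cost that is strongly convex in $u$, such that:*

*(i) Assumptions 1–3 hold and every $V_T$ is continuous;*

*(ii) for all $\varepsilon,T>0$, all optimal pairs satisfy*
$$\Theta_{z,T}(\varepsilon)\subset[0,\tfrac12\nu(\varepsilon)]\cup[T-\tfrac12\nu(\varepsilon),T];$$

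*(iii) Statement 1 holds.*

For $\nu(\varepsilon)=1+\max\{0,\log(1/\varepsilon)\}$, part (ii) gives the exponential turnpike estimate $\|z(t)-\bar z\|\le C(e^{-t}+e^{-(T-t)})$, uniformly in $x_0$ and $T$.

### 3.1 A Family of Critical Problems

Let $P$ be a $2\pi$-periodic Lipschitz function such that

- **(P1)** $P(0)=0$ and $9P(\theta)\ge\|x-\bar x\|^2$;
- **(P2)** $P$ is $C^1$ on $(0,1]$, and $P'\ge\sqrt P$ there;
- **(P3)** $\int_\pi^{2\pi}P^{-1/2}\,d\theta=\infty$.

By (P1), the divergence in (P3) occurs at $2\pi$. Set
$$F=u^2+P(\theta)(1-2\kappa u),\qquad\kappa=\frac{\int_0^{2\pi}\sqrt P\,d\theta}{\int_0^{2\pi}P\,d\theta},$$
and choose $M>0$ with $M^2\ge\max P+\kappa^2(\max P)^2$.

Assumptions 1 and 3 are immediate. Assumption 2 holds because $F\ge u^2+P/2$ for $|u|\le1/(4\kappa)$. Each $V_T$ is continuous because every input is admissible from every initial state.

By the choice of $\kappa$, the function $\Phi(\theta)=2\int_0^\theta(\sqrt P-\kappa P)$ is periodic. Completing the square gives
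$$\int_0^TF\,dt=R+\Phi(\theta(T))-\Phi(\theta(0)),\qquad R=\int_0^T\big(\dot\theta-\sqrt{P(\theta)}\big)^2dt. \tag{7}$$
Since $\Phi$ is strictly increasing near $0$, we can fix $a\in(0,\frac12]$ such that $\Phi>\min\Phi$ on $[-2a,2a]$. We regard $\theta(t)$ as real-valued, with $\theta(0)\in[0,2\pi)$.

For $\eta>0$, the solution of $\dot\theta=\sqrt{P+\eta}$ from $\theta(0)$ to a point $b$ has
$$T=\int_{\theta(0)}^b\frac{d\theta}{\sqrt{P+\eta}},\qquad R=\int_{\theta(0)}^b\frac{(\sqrt{P+\eta}-\sqrt P)^2}{\sqrt{P+\eta}}\,d\theta. \tag{8}$$
The second integrand is positive, increasing in $\eta$, and at most $\sqrt\eta$.

**Lemma 1.** *Every optimal $\theta$ is $C^1$. It satisfies $\dot\theta(T)\ge0$ and $\dot\theta^2=P(\theta)+E$ for a constant $E$, and $2\ddot\theta=P'(\theta)$ while $\theta\in(0,1)$. Moreover,*
$$R+\Phi(\theta(T))-\min\Phi\le16\pi^2/T. \tag{9}$$

**Proof.** First drop the input constraint. The cost equals
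$$\int_0^T\big(\dot\theta^2+P(\theta)\big)\,dt-2\kappa\int_{\theta(0)}^{\theta(T)}P\,d\theta,$$
and it has a minimizer in $H^1$ by the direct method. If $L$ is a Lipschitz constant of $P$, variations $h$ with $h(0)=0$ give
$$\Big|\int_0^T2\dot\theta\dot h\,dt-2\kappa P(\theta(T))h(T)\Big|\le L\int_0^T|h|\,dt.$$
Hence $\dot\theta$ is Lipschitz and $\dot\theta(T)=\kappa P(\theta(T))\ge0$. The Euler–Lagrange equation holds wherever $P$ is $C^1$, and variations of the time parametrization show that $E=\dot\theta^2-P$ is constant.

Evaluating at $T$ gives $E\le\kappa^2(\max P)^2$, so $|\dot\theta|\le M$. Therefore the problems with and without input constraint have the same minimizers.

To prove (9), choose a minimizer $b$ of $\Phi$ with $2\pi\le b-\theta(0)<4\pi$. By (P3), the first equation in (8) has a solution $\eta>0$, and $\sqrt\eta\le4\pi/T$. This competitor for the unconstrained problem has $R\le4\pi\sqrt\eta\le16\pi^2/T$. Now (9) follows from (7). ∎

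There is consequently $T_0$ such that every optimal solution with $T\ge T_0$ has the following properties:

- **(C1)** the distance from $\theta(T)$ to $2\pi\mathbb Z$ is at least $2a$;
- **(C2)** $\theta$ never crosses $[2\pi-2a,2\pi-a]$ downwards;
- **(C3)** $2|E|<\min_{[a,2\pi-a]}P$.

Indeed, (C1) follows from (9) and the choice of $a$. Since $(\dot\theta-\sqrt P)^2\ge-4\sqrt P\,\dot\theta$, a downward crossing would force $R\ge4\int_{2\pi-2a}^{2\pi-a}\sqrt P\,d\theta$, which (9) excludes for large $T$. Finally, (9) gives a time at which $|\dot\theta-\sqrt P|\le4\pi/T$, and so $|E|\le8\pi M/T$.

**Lemma 2 (No storage function).** *Statement 1 holds.*

**Proof.** Let $\alpha\in\mathcal K$ and $T\ge\max\{T_0,a/M\}$. By (C1), every optimal solution satisfies $\|x-\bar x\|\ge2\sin(a/2)\ge a/2$ on $[T-a/M,T]$. Put $A=(a/M)\,\alpha(a/2)$. If (2) holds, then (7) and (9) yield
$$(S-\Phi)(x(T))\le(S-\Phi)(x(0))+16\pi^2/T-A.$$
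Let $T>16\pi^2/A$, and solve the OCP repeatedly, each time starting from the previous endpoint. Then $S-\Phi$ tends to $-\infty$ along the endpoints. This is impossible, since $S\ge0$ and $\Phi$ is bounded. ∎

It remains to show that a single optimal solution, unlike this chain, makes only a bounded number of turns.

**Lemma 3 (Shape of optimal solutions).** *Let $\theta$ be optimal and $T\ge T_0$.*

*(i) If $E>0$, then $\dot\theta=\sqrt{P+E}$ and $\theta(T)\le4\pi-2a$.*

*(ii) If $E\le0$, then $\theta$ stays in $[\theta_E,2\pi-a]$, where $\theta_E\in[0,a)$ solves $P(\theta_E)=-E$. It consists of a strictly decreasing arc, a rest at $\bar z$, and a strictly increasing arc, in this order. Any of these may be absent.*

**Proof.** *Part (i).* The derivative $\dot\theta$ never vanishes, and $\dot\theta(T)\ge0$. Hence it is positive throughout.

Suppose that $\theta(T)\ge4\pi$, and put $b=\theta(T)-2\pi\ge2\pi$. The first integral in (8) is smaller than $T$ at $\eta=E$, and by (P3) it diverges as $\eta\to0$. It therefore equals $T$ for some $\eta\in(0,E)$. The corresponding solution has a smaller $R$ and the same terminal value of $\Phi$, which contradicts optimality. So $\theta(T)<4\pi$, and (C1) gives the claim.

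*Part (ii).* Here $|\dot\theta|\le\sqrt P$. By (P3), $\theta$ can neither reach $2\pi$ nor become negative in finite time. Then (C1) and (C2) give $\theta\le2\pi-a$.

By (P2) and (C3), $P+E$ has exactly one zero $\theta_E$ in $[0,2\pi-a]$. This zero lies in $[0,a)$, and $P+E<0$ to its left. Hence $\theta\ge\theta_E$, and $\dot\theta=0$ exactly when $\theta=\theta_E$. In particular, $\theta$ has no interior local maximum above $\theta_E$. So the set $\{t:\theta(t)=\theta_E\}$ is an interval or empty, and $\theta$ is strictly monotone on each component of its complement.

If $E<0$, this interval is at most a point, because $2\ddot\theta=P'(\theta_E)>0$ on it. If $E=0$, it is a rest at $\bar z$. ∎

Define
$$\tau(\eta)=\int_0^{2\pi}\frac{d\theta}{\sqrt{P+\eta}}.$$

**Lemma 4 (Turnpike).** *All optimal pairs satisfy $\mu[\Theta_{z,T}(\varepsilon)]\le T_0+4+4\tau(\varepsilon^2/10)$.*

**Proof.** We may assume that $T\ge T_0$. Put $\eta=\varepsilon^2/10$ and $E_+=\max\{E,0\}$. By (P1), $\|z-\bar z\|^2\le10(P+E_+)$. Thus
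$$P(\theta(t))+E_+>\eta\qquad\text{on }\Theta_{z,T}(\varepsilon). \tag{10}$$

Consider first the times in $\Theta_{z,T}(\varepsilon)$ at which $P\ge-2E$. There, (10) implies $\dot\theta^2\ge(P+\eta)/4$. By Lemma 3, the monotone arcs cover each point of the circle at most twice. So these times have measure at most $4\tau(\eta)$.

At the remaining times, $E<0$ and $|E|\le P<2|E|$, so $\theta<a$ by (C3). Substitute $p=P(\theta)$ and use (P2). Each of the at most two arcs then spends a time at most
$$\int_{|E|}^{2|E|}\frac{dp}{\sqrt p\,\sqrt{p-|E|}}\le2$$
in this region. ∎

### 3.2 Choice of the Potential

**Proof of Theorem 2.** Take $P=\|x-\bar x\|^2=4\sin^2(\theta/2)$. Conditions (P1)–(P3) hold, $\kappa=2/\pi$, and $M=4$ is large enough. Moreover, $\tau(\eta)=O(\log(1/\eta))$ as $\eta\to0$. Lemmas 2 and 4 give the result. ∎

**Proof of Theorem 3.** Choose positive numbers $h_j$ such that
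$$h_1\le\tfrac14,\qquad h_{j+1}\le\tfrac14h_j,\qquad\nu\big(\sqrt{10h_j}\big)\ge j.$$
Let $p:[0,\infty)\to[0,\infty)$ be the continuous function with $p(0)=0$ that has slope $1$, except for a plateau of length $\sqrt{h_j}$ at each height $h_j$. The plateaus have total length $\ell\le1$, and $s\le p(s)+2\sqrt{p(s)}$ for all $s$. Set
$$P(\theta)=\min\{\theta,\,p(2\pi-\theta)\},\qquad0\le\theta\le2\pi.$$
This function is Lipschitz. With $\theta_*=\pi-\ell/2$, it equals $\theta$ on $[0,\theta_*]$ and is nonincreasing on $[\theta_*,2\pi]$.

Condition (P1) follows from $\|x-\bar x\|\le\min\{2,P+2\sqrt P\}\le3\sqrt P$. Condition (P2) is clear. Condition (P3) holds because each plateau contributes $1$ to the integral. This gives (i), and Lemma 2 gives (iii).

Let $\eta=\varepsilon^2/10$. If $h_j>\eta$, then $j\le\nu(\varepsilon)$. Therefore
$$\tau(\eta)\le4\sqrt\pi+\#\{j:h_j>\eta\}+\sum_{h_j\le\eta}\sqrt{h_j/\eta}\le10+\nu(\varepsilon).$$

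We now locate $\Theta_{z,T}(\varepsilon)$ for $T\ge T_0$. If $E\le0$, each arc in Lemma 3(ii) lasts at most
$$\int_{\theta_E}^a\frac{d\theta}{\sqrt{\theta-\theta_E}}+\int_a^{2\pi-a}\sqrt{2/P}\,d\theta.$$
This is bounded independently of $E$, and between the arcs we have $z=\bar z$.

If $E>0$, the times with $\theta\le\theta_*$ form an initial interval, and those with $\theta\ge2\pi$ form a final interval. By Lemma 3(i), each has length at most $\int_0^{2\pi-a}P^{-1/2}d\theta<\infty$. In between, $P(\theta(t))$ is nonincreasing. So the inequality in (10) holds only on an initial part of this middle interval. On that part $\dot\theta^2\ge(P+\eta)/4$, so its length is at most $2\tau(\eta)$.

Hence there is a constant $C\ge T_0$ such that, for all $T$,
$$\Theta_{z,T}(\varepsilon)\subset[0,C+2\nu(\varepsilon)]\cup[T-C,T]. \tag{11}$$
This set is empty for $\varepsilon\ge\operatorname{diam}\mathcal Z$. For smaller $\varepsilon$, we have $C+2\nu(\varepsilon)\le K\nu(\varepsilon)/2$ with a constant $K$. Multiplying the vector field by $K$ divides all times by $K$. This gives (ii) and preserves (i) and (iii). ∎

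**Remark 2 (Interior turnpike, controllable linearization).** Both examples extend to the annulus $x=e^y(\cos\theta,\sin\theta)$, $|y|\le1$, with
$$\dot x=u\,(-x_2,x_1)+v\,x,\qquad|v|\le1.$$
Then $\dot y=v$, the point $\bar z$ is interior, and $\partial f/\partial(u,v)$ is invertible. Add $v^2+y^2$ to the cost in Theorem 2, and $v^2+|y|$ in Theorem 3. The radial problem decouples and is strictly convex.

In the first case, its solution is $y_0\cosh(T-t)/\cosh T$. In the second case, for $T\ge2$, it is $\operatorname{sgn}(y_0)\max\{0,\sqrt{|y_0|}-t/2\}^2$, since this function satisfies $2\ddot y\in\partial|y|$ and $\dot y(T)=0$. So the logarithmic modulus and (11) persist with larger constants. Optimal solutions starting on the unit circle remain on it, so Statement 1 persists too.

## 4 Converse Turnpike Results

By Theorem 3, only bounded moduli can force strict dissipativity. We show that they do, and that information about a single horizon is enough.

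**Assumption 4 (Exactness for one horizon).** There are $N>\delta>0$ such that, for all $x_0\in\mathcal X$, every optimal pair of $\mathcal{OCP}_N(x_0)$ satisfies $\xi(t)=\bar\xi$ on a set of measure at least $\delta$. If $\xi=x$, then $\bar u$ is chosen to minimize $F(\bar x,u)$ subject to $u\in\mathcal U$ and $f(\bar x,u)=0$.

With this choice of $\bar u$, every exact turnpike satisfies Assumption 4 for all large $N$.

**Theorem 4 (Exactness $\Rightarrow$ strict dissipativity of the system).** *Let Assumptions 3 and 4 hold, and let $V_N$ be upper semicontinuous at $\bar x$.*

*(i) System (1) is strictly dissipative with respect to $\bar x$, with a bounded storage function.*

*(ii) If Assumption 4 holds with $\xi=z$ and Assumption 2 holds, the same is true with respect to $\bar z$.*

The hypothesis on $V_N$ does not require controllability. For example, it holds if every input is admissible from every initial state, or if one optimal trajectory of $\mathcal{OCP}_N(\bar x)$ stays in the interior of $\mathcal X$. In both cases the optimal input can also be applied at nearby initial states.

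We work under the hypotheses of Theorem 4 until its proof is complete. First note that, for $\xi=z$,
$$f(\bar x,u)=0,\ u\ne\bar u\quad\Longrightarrow\quad w(\bar x,u)>0. \tag{12}$$
Otherwise, replacing $\bar u$ by $u$ on the set $\{t:z(t)=\bar z\}$ would turn an optimal pair into an optimal pair that never visits $\bar z$. Hence, for either choice of $\xi$, the equation $f(\bar x,u)=0$ implies $w(\bar x,u)\ge0$.

We use two operations on admissible pairs. *Inserting* a rest at $\bar z$ at a time when $x=\bar x$ leaves the cost unchanged. *Deleting* a measurable set $A\subset\{t:x(t)=\bar x\}$ means passing to the time variable $\mu([0,t]\setminus A)$. Almost everywhere on $A$ we have $\dot x=0$, and thus $w\ge0$. So deletion yields an admissible pair and does not increase the cost. Both operations preserve the endpoints and the time spent away from $\bar x$.

Put $V=V_N$, which is bounded. Along an admissible pair, define
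$$D(s,t)=\int_s^tw(z)\,dt'+V(x(t))-V(x(s)).$$
This quantity is additive over adjacent intervals. We call the pair *calibrated* on $[s,t]$ if $D(s,t)=0$.

**Lemma 5.** *(i) $V_T=V$ for all $T\ge N$, and $D\ge0$.*

*(ii) If an admissible pair on $(-\infty,0]$ is calibrated on every $[-s,0]$, $s\in\mathbb N$, then $x(0)=\bar x$.*

**Proof.** *Part (i).* Let $0\le s\le\delta$. Deletion gives $V_{N-s}\le V_N$, and insertion gives $V_{N+s}\le V_N$. The dynamic programming principle reads
$$V_{T+s}(x_0)=\min\Big\{\int_0^sw(z)\,dt+V_T(x(s))\Big\}.$$
It turns $V_{N-s}\le V_N$ into $V_N\le V_{N+s}$. So $V_{N+s}=V_N$, and iteration extends this to all $s\ge0$. The same principle now gives $D\ge0$.

*Part (ii).* We first show that a calibrated pair spends a time at most $N$ away from $\bar x$. Cut it into pieces of length at most $\delta$. Each piece is calibrated, because $D\ge0$.

Take an optimal pair of horizon $N$ starting at the endpoint of the last piece. If that piece has length $s$, delete a time $s$ at $\bar x$ from the optimal pair, and put the piece in front. The result has horizon $N$, and its cost is at most the value of $V$ at its initial state. It is therefore optimal, and Assumption 4 applies to it again. Repeat this for the preceding pieces. We end with a pair of horizon $N$ that is away from $\bar x$ at least as long as the calibrated pair. This proves the bound.

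For the pair in (ii), it follows that $x(t_0)=\bar x$ for some $t_0<0$. Continue it beyond time $0$ by an optimal pair of $\mathcal{OCP}_N(x(0))$, and let $t_1\in[0,N]$ be a time at which the latter is at $\bar x$. Its cost after $t_1$ is $V_{N-t_1}(\bar x)$, which is at least $V(\bar x)$ by insertion. Hence $D(0,t_1)\le0$, and so $D(0,t_1)=0$.

We have obtained a calibrated closed loop on $[t_0,t_1]$. If $x(0)\ne\bar x$, sufficiently many repetitions of this loop violate the bound just proved. ∎

The next lemma passes from calibrated to almost calibrated pairs. The difficulty is that $V$ may be discontinuous away from $\bar x$, so that $D$ need not pass to limits.

**Lemma 6.** *For every $\varepsilon>0$ there is an integer $k\ge1$ such that every admissible pair on $[-k,0]$ with $D(-k,0)\le1/k$ satisfies $\|x(0)-\bar x\|\le\varepsilon$.*

**Proof.** Let $\Gamma_k$ be the closure of the set of points $(x(0),V(x(0)))$ arising from such pairs. These sets are compact and decreasing, and they contain $(\bar x,V(\bar x))$. It suffices to show that $\Gamma=\bigcap_k\Gamma_k$ has no other point.

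Define $G(y,v)=v-V(y)$. Since $V$ is lower semicontinuous, $G$ is nonnegative and upper semicontinuous on $\Gamma$. In particular, it attains its maximum on $\Gamma$.

Let $(y,v)\in\Gamma$. Choose admissible pairs $z_k$ on $[-k,0]$ with $D(-k,0)\le1/k$ and $(x_k(0),V(x_k(0)))\to(y,v)$. Apply the compactness theorem on each unit interval and take a diagonal subsequence. This gives an admissible limit pair $z$ on $(-\infty,0]$ with $x(0)=y$.

Fix $s\in\mathbb N$, and let $v_s$ be a limit point of $V(x_k(-s))$. Shifting time shows that $(x(-s),v_s)\in\Gamma$. Lower semicontinuity of the cost gives $\int_{-s}^0w(z)\,dt\le v_s-v$. Hence, along the limit pair,
$$0\le D(-s,0)\le G(x(-s),v_s)-G(y,v). \tag{13}$$

If $(y,v)$ maximizes $G$, then (13) gives $D(-s,0)=0$ for every $s$. By Lemma 5(ii), $y=\bar x$. Since $V$ is continuous at $\bar x$, it follows that $v=V(\bar x)$.

So $(\bar x,V(\bar x))$ is the only maximizer, and the maximum is $0$. As $G\ge0$, every point of $\Gamma$ is a maximizer. ∎

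**Proof of Theorem 4.** *Part (i).* Take $\varepsilon$ and $k$ as in Lemma 6, and any admissible pair on $[0,T]$. If $t\ge k$ and $\|x(t)-\bar x\|>\varepsilon$, then $D(t-k,t)>1/k$. Since $D(0,\cdot)$ is nondecreasing, we have for $T\ge k$ that
$$\int_k^TD(t-k,t)\,dt\le k\,D(0,T).$$
By Markov's inequality, for every $T$,
$$\mu\{t:\|x(t)-\bar x\|>\varepsilon\}\le k+k^2D(0,T). \tag{14}$$

Let $k_j$ correspond to $\varepsilon=1/j$, and set
$$\alpha(s)=\frac1{1+\operatorname{diam}\mathcal X}\sum_{j\ge1}\frac{\max\{0,s-1/j\}}{2^jk_j^2}.$$
Then $\alpha\in\mathcal K$, and (14) yields
$$\int_0^T\alpha(\|x-\bar x\|)\,dt\le1+D(0,T)\le1+2\sup|V|+\int_0^Tw\,dt. \tag{15}$$
This is (3) for all admissible pairs, so Willems' criterion applies.

*Part (ii).* We claim that $w(\bar x,u)>0$ for all $u\ne\bar u$. Suppose that $w(\bar x,u_1)\le0$ for some $u_1\ne\bar u$. By (12), $f(\bar x,u_1)\ne0$. By Assumption 3, for each $s\in(0,1)$ there is $u_s\in\mathcal U$ with
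$$f(\bar x,u_s)=s\,f(\bar x,u_1),\qquad w(\bar x,u_s)\le0.$$
In particular, $u_s\ne\bar u$. By (12) and compactness, $u_s\to\bar u$ as $s\to0$. This contradicts Assumption 2 and proves the claim.

By the claim and continuity, there is $r\in(0,\rho/2)$ such that $w$ has a positive lower bound on $\{\|x-\bar x\|\le r,\ \|u-\bar u\|\ge\rho/2\}$. Together with Assumption 2, this shows that a small positive multiple $\beta$ of $\alpha_\rho$ satisfies $\beta(\|z-\bar z\|)\le w(z)$ whenever $\|x-\bar x\|\le r$. For large $K$ we therefore have
$$\beta(\|z-\bar z\|)\le w(z)+K\alpha(\|x-\bar x\|)\qquad\text{on }\mathcal Z.$$
Integrating and using (15) gives (3) with $\xi=z$ and with $\beta/(1+K)$ in place of $\alpha$. ∎

**Corollary 1 (Exactness is the threshold).** *Let $\nu$ be a modulus. Consider all OCPs that satisfy Assumption 3, whose value functions are continuous at $\bar x$, and that have an input-state turnpike with modulus $\nu$. The following are equivalent:*

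*(a) $\nu$ is bounded;*

*(b) for all these OCPs, the system is strictly dissipative with respect to $\bar x$;*

*(c) all these OCPs are strictly dissipative with respect to $\bar x$.*

*If the class is further restricted by Assumption 2, the equivalence also holds with $\bar z$ in place of $\bar x$ in (b) and (c).*

**Proof.** If (a) holds, then Assumption 4 holds with $\xi=z$, $N=1+\sup\nu$ and $\delta=1$. So Theorem 4 gives (b). Clearly (b) implies (c). If $\nu$ is unbounded, Theorem 3 contradicts (c). ∎

## 5 Example: The Role of Convexity

Let $\dot x=u$, $\mathcal X=[0,2]$, $\mathcal U=[-1,1]$ and $F=u+g$, where
$$g(x,u)=x(1+u)\big(1-u+(x-1)^2\big)\ge0.$$
The cost equals $x(T)-x_0+\int_0^Tg\,dt$. Using $u=-1$ until $x=0$ and then resting minimizes both $x(T)$ and the integral.

Every optimal pair therefore has $g=0$ almost everywhere. Since $u=0$ almost everywhere on $\{x=1\}$, this forces $u=-1$ almost everywhere on $\{x>0\}$. So the optimal pair is unique, and there is an exact input-state turnpike at $0$. The value function $V_T(x_0)=-\min\{x_0,T\}$ is continuous.

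However, switching rapidly between $u=1$ and $u=-1$ near $x=1$ produces closed loops whose average cost tends to zero. Hence the system is not strictly dissipative with respect to $\bar x=0$. In Theorem 4, Assumption 3 can thus not be replaced by the existence of optimal solutions.

## 6 Summary and Conclusions

Neither an exact turnpike, nor a turnpike with a locally positive definite cost, implies strict dissipativity of the OCP with respect to the steady-state pair. This contradicts [1, Thms. 7(ii) and 8]. The non-strict result [1, Thm. 7(i)] and the implications of dissipativity in [1] are not affected.

Under convexity and continuity of the value function at the turnpike, the two hypotheses *together* give more than was claimed for either: the strict inequality holds along all admissible solutions. Neither can be omitted. Fuller's problem, whose value function is continuous at $0$ by (4), lacks only Assumption 2. The problems of Theorem 3 lack only exactness, and they come arbitrarily close to it.

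Two limitations should be noted. The examples of Section 3 are not robust: by (7) they are dissipative, so adding any positive multiple of $\|z-\bar z\|^2$ to the cost makes them strictly dissipative. Also, we have not settled whether the semicontinuity hypothesis in Theorem 4 can be dropped.
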